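\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Oh}{{\hat{\Omega}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\LARGE \bf A Short Proof of Non-Ergodic Convergence Rates for
Distributed Consensus Optimization and Economic Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the linearized method of multipliers for nonsmooth convex
optimization over a network. Qiu and Lin stated non-ergodic
$O(1/\sqrt{k})$ rates for its objective error and its consensus error.
We prove these rates from one inner-product identity and a one-line
induction, under a slightly weaker stepsize condition. The same lemma
gives the rates of the cost error and the demand mismatch in economic
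dispatch. Some of the originally printed constants lack scaling factors,
which we restore. Closed-form examples show that the correction is
necessary, and that the corrected bounds for consensus optimization are
tight up to a factor $\sqrt{e}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed learning, control and power generation, a group of agents
minimizes a sum of private convex costs by exchanging messages between
neighbors. The agents must either agree on one decision (consensus
optimization) or jointly meet a demand (economic dispatch). Since they
act on their current iterates, one wants non-ergodic guarantees, which
concern those iterates and not their averages.

Non-ergodic rates for optimality residuals were obtained for P-EXTRA in
\cite{shi}, for Mirror-P-EXTRA in \cite{nedic}, and recently for
PG-EXTRA in \cite{pu}. Qiu and Lin \cite{qiu} considered the objective
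error itself. Their main result \cite[Theorem~1]{qiu} is that a
linearized method of multipliers reduces both the objective error and
the consensus error at the rate $O(1/\sqrt{k})$ for general convex
costs. Their Theorems 2 and 3 carry this over to economic dispatch.

The method is an instance of the primal--dual hybrid gradient (PDHG)
algorithm \cite{cp}, and hence of a preconditioned proximal point method
\cite{he12}, so the order $1/\sqrt{k}$ also follows from general theory.
Br\'ezis and Lions \cite{bl} bounded the proximal point residual by
showing that it is nonincreasing and square summable. Ref.~\cite{he15}
used the same reasoning for the alternating direction method of
multipliers, and \cite{dy,davis} turned residual bounds into objective
and gap bounds. For sharp constants in related settings, see
\cite{gu,yoon,liu}. The simplest complete argument that we know is that
of Lu and Yang \cite[Proposition~1, Theorem~1, Corollary~1]{lu}. They
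show that the smallest element of the saddle subdifferential, measured
in the inverse PDHG metric, is nonincreasing in norm. They then bound it
by a telescoping sum, and combine the result with a bound on the
iterates to control the primal--dual gap.

This paper gives a shorter proof, which works on the recursion itself.
Apart from one subgradient inclusion, the recursion consists of two
linear equations, and subtracting two of its solutions yields the only
identity that we need. The underlying ideas are classical. Comparing the
iterates with a solution and with their own shift goes back to \cite{bl}
and is also done in \cite{lu,qiu}. The weighted norm is that of
\cite{qiu}, and time-weighted potentials are a standard device
\cite{bansal,yoon}. We claim a more economical proof, not a new
convergence mechanism.

Our contributions are the following.
\begin{enumerate}
\item We derive the main theorem of \cite{qiu} from one short lemma.
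The proof delivers the coefficient $\frac12$ stated in \cite{qiu}, where
\cite[Corollary~1]{lu} has $1$, and it includes the boundary case of the
stepsize condition.
\item We obtain both dispatch theorems from the same lemma, because the
primal and dual Lagrangian gaps add up to a quantity that the lemma
bounds.
\item We show that Theorems 1 and 3 of \cite{qiu} are false with their
printed constants, and we prove them with the missing factors restored.
Theorem 2 of \cite{qiu} is proved with its printed constants.
\end{enumerate}

Section~\ref{sec:consensus} contains the whole proof of the main
theorem. Economic dispatch is treated in Section~\ref{sec:dispatch}, the
examples are in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} sums up.

\textbf{Notation}: For a symmetric matrix $M\succeq 0$, put
$\langle a,b\rangle_M=a^{\rm T}Mb$ and $\|a\|_M^2=\langle a,a\rangle_M$,
and let $M^\dagger$ be its pseudoinverse. For any sequence,
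$\Delta a_k=a_{k-1}-a_k$. The all-one vector is $1_n$, and the function
$\mathbf{1}_C$ equals $0$ on $C$ and $+\infty$ elsewhere. We use two
elementary facts about the subdifferential of a proper convex function
$\phi$. First, it is \emph{monotone}: adding two subgradient
inequalities gives $\langle s-s',u-u'\rangle\ge0$ for
$s\in\partial\phi(u)$ and $s'\in\partial\phi(u')$. Second, for a convex
quadratic $q$, a point $u$ minimizes $\phi+q$ if and only if the
\emph{first-order condition} $-\nabla q(u)\in\partial\phi(u)$ holds.
(For necessity, compare $u$ with $u+t(v-u)$ and let $t\downarrow0$.)

\section{Consensus Optimization}\label{sec:consensus}

\subsection{Problem Formulation}
Let $\mathcal{L}$ be the Laplacian of a connected undirected graph with
$n$ nodes and positive edge weights, and let $W=\mathcal{L}\otimes I_p$.
The null space of $W$ consists of the consensus vectors
$1_n\otimes\delta$, $\delta\in\mathbb{R}^p$. Its orthogonal complement
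is the range $\mathcal{R}$ of $W$, which consists of the vectors whose
$n$ blocks sum to zero. With $\mathcal{Y}=Y_1\times\cdots\times Y_n$,
the problem is
\begin{equation}\label{eq:problem}
\min_{y\in\mathcal{Y}}\ G(y)=\sum_{i=1}^n g_i(y_i)
\quad\text{s.t.}\quad Wy=0 .
\end{equation}
Write $F=G+\mathbf{1}_{\mathcal{Y}}$.

\begin{assumption}\label{ass:consensus}
The sets $Y_i\subseteq\mathbb{R}^p$ are convex, the functions $g_i$ are
proper and convex, and $z^*=(y^*,\lambda^*)$ is a Karush--Kuhn--Tucker
(KKT) pair, that is,
\[
Wy^*=0,\qquad \lambda^*\in\mathcal{R}\cap\partial F(y^*).
\]
\end{assumption}

This is the setting of \cite{qiu}, whose bounds are also expressed in
terms of such a pair. Note that $\langle\lambda^*,y^*\rangle=0$.

\subsection{Algorithm Development}
Given $\rho,\eta>0$, a point $y_0$ and $\lambda_0\in\mathcal{R}$, the
method of \cite{qiu} is
\begin{subequations}\label{eq:alg}
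\begin{align}
y_{k+1}&=\argmin_{y\in\mathcal{Y}}\Big\{G(y)
 -\langle\lambda_k-\rho Wy_k,y\rangle \notag\\
&\hspace{7em}+\frac{\eta}{2}\|y-y_k\|^2\Big\},\label{eq:y}\\
\lambda_{k+1}&=\lambda_k-\rho Wy_{k+1}.\label{eq:lambda}
\end{align}
\end{subequations}
As in \cite{qiu}, the minimum is understood to be attained, which is
automatic if $F$ is closed. By the first-order condition, \eqref{eq:y}
says that
\begin{equation}\label{eq:s}
s_k:=\lambda_{k-1}-\rho Wy_{k-1}+\eta\Delta y_k
\end{equation}
lies in $\partial F(y_k)$. Put $\Omega=\eta I-\rho W$ and eliminate
$\lambda_{k-1}$ by \eqref{eq:lambda}. Then \eqref{eq:alg} takes the
equivalent form
\begin{equation}\label{eq:traj}
s_k=\lambda_k+\Omega\Delta y_k\in\partial F(y_k),\qquad
\Delta\lambda_k=\rho Wy_k
\end{equation}
for $k\ge1$. We call a sequence $z_k=(y_k,\lambda_k)$, $k\ge0$, a
\emph{trajectory} if it satisfies \eqref{eq:traj} and every $\lambda_k$
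lies in $\mathcal{R}$. The iterates form a trajectory. So do the shifted
iterates $z_{k+1}$, and so does the constant sequence $z^*$, with
$s_k=\lambda^*$.

\subsection{Convergence Analysis}
Let $\Oh=\operatorname{diag}(\Omega,\rho^{-1}W^\dagger)$ and
\[
D=\|z_0-z^*\|_{\Oh},\qquad
\gamma_k=\langle s_k-\lambda^*,y_k-y^*\rangle .
\]

\begin{lemma}\label{lem:main}
Let Assumption~\ref{ass:consensus} hold and let $\Omega\succeq0$. Along
every trajectory, for $k\ge1$,
\[
\|\Delta z_k\|_{\Oh}\le\frac{D}{\sqrt{k}},\qquad
\gamma_k\le\frac{D^2}{2\sqrt{k}} .
\]
\end{lemma}

\begin{proof}
Mark the difference of two trajectories with a tilde. The two equations
in \eqref{eq:traj} are linear, so they hold for the difference. Since
$WW^\dagger\tilde\lambda_k=\tilde\lambda_k$ and $\partial F$ is
monotone,
\begin{equation}\label{eq:identity}
\langle\Delta\tilde z_k,\tilde z_k\rangle_{\Oh}
=\langle\Omega\Delta\tilde y_k+\tilde\lambda_k,\tilde y_k\rangle
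=\langle\tilde s_k,\tilde y_k\rangle\ge0 .
\end{equation}
As $\tilde z_{k-1}=\tilde z_k+\Delta\tilde z_k$, this means
$\|\tilde z_{k-1}\|_{\Oh}^2\ge
\|\tilde z_k\|_{\Oh}^2+\|\Delta\tilde z_k\|_{\Oh}^2$.
Using it for the differences $z_k-z^*$ and $z_k-z_{k+1}$, we get
\begin{align*}
V_k&:=\|z_k-z^*\|_{\Oh}^2+k\|\Delta z_k\|_{\Oh}^2\\
&\ge\|z_{k+1}-z^*\|_{\Oh}^2+(1+k)\|\Delta z_{k+1}\|_{\Oh}^2=V_{k+1}
\end{align*}
for $k\ge0$, where the second term of $V_0$ is absent. Hence
$V_k\le D^2$, which gives the first claim. By \eqref{eq:identity},
$2\sqrt{k}\,\gamma_k
=2\langle\sqrt{k}\,\Delta z_k,z_k-z^*\rangle_{\Oh}\le V_k$,
which gives the second.
\end{proof}

The main theorem can now be read off.

\begin{theorem}\label{thm:consensus}
Let Assumption~\ref{ass:consensus} hold, let $\eta I-\rho W\succeq0$,
and put $\kappa=\|\lambda^*\|_{W^\dagger}/\sqrt{\rho}$. For $k\ge1$, the
iterates \eqref{eq:alg} satisfy
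\begin{gather}
-\frac{\kappa D}{\sqrt{k}}\le G(y_k)-G(y^*)
\le\frac{\frac12D^2+\kappa D}{\sqrt{k}},\label{eq:objective}\\
\|y_k\|_W\le\frac{D}{\sqrt{\rho k}} .\label{eq:consensus}
\end{gather}
\end{theorem}

\begin{proof}
We have
$\rho\|y_k\|_W^2=\rho^{-1}\|\Delta\lambda_k\|_{W^\dagger}^2
\le\|\Delta z_k\|_{\Oh}^2$, so Lemma~\ref{lem:main} gives
\eqref{eq:consensus}. The subgradient inequalities at $y^*$ and at $y_k$
read
\begin{equation}\label{eq:gap}
0\le G(y_k)-G(y^*)-\langle\lambda^*,y_k\rangle\le\gamma_k .
\end{equation}
Here $\gamma_k\le D^2/(2\sqrt{k})$ and, because
$\lambda^*\in\mathcal{R}$,
$|\langle\lambda^*,y_k\rangle|\le\|\lambda^*\|_{W^\dagger}\|y_k\|_W
\le\kappa D/\sqrt{k}$. This proves \eqref{eq:objective}.
\end{proof}

\begin{remark}[The statement in \cite{qiu}]\label{rem:constants}
Theorem 1 of \cite{qiu} requires $\Omega\succ0$ and reaches the factor
$1/\sqrt{k}$ one iteration later. It has the Euclidean norm of a
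subgradient of $G$ at $y^*$ in place of $\kappa$. It also omits $\rho$
from \eqref{eq:consensus}, which it prints as an equality.
Example~\ref{ex:consensus} shows that all three printed bounds can fail.
They are recovered under a normalization. The printed consensus bound,
read as an inequality, follows from \eqref{eq:consensus} if $\rho\ge1$.
The printed objective bounds, with $\lambda^*$ as the subgradient,
follow from \eqref{eq:objective} if the nonzero eigenvalues of $\rho W$
are at least $1$, since then $\kappa\le\|\lambda^*\|$.
\end{remark}

\begin{remark}[The proof in \cite{lu}]
We do not need to recast \eqref{eq:alg} as PDHG, form a saddle operator,
invert the metric, or select subgradients of minimal norm. The single
inequality $V_k\le D^2$ replaces the separate bounds on the residual and
on the iterates. Multiplying those two bounds would give only
$\gamma_k\le D^2/\sqrt{k}$, so keeping them in one sum is also what
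produces the coefficient $\frac12$.
\end{remark}

\section{Extension to Economic Dispatch}\label{sec:dispatch}

\subsection{Problem Formulation}
Generator $i$ has a proper convex cost $f_i$, a convex set
$X_i\subseteq\mathbb{R}^p$ of admissible outputs, and a share $d_i$ of
the demand. With $X=X_1\times\cdots\times X_n$ and
$d=(d_1,\ldots,d_n)$, the problem is
\begin{equation}\label{eq:dispatch}
\min_{x\in X}\ f(x)=\sum_{i=1}^nf_i(x_i)
\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0 .
\end{equation}

\subsection{Primal--Dual Relationship}
If each generator keeps its own copy of the multiplier, the dual of
\eqref{eq:dispatch} is problem \eqref{eq:problem} with
$\mathcal{Y}=\mathbb{R}^{np}$ and the separable convex function
\begin{equation}\label{eq:dual}
G(y)=\sup_{x\in X}\{\langle y,d-x\rangle-f(x)\}.
\end{equation}
Whenever $x$ attains this supremum, $d-x\in\partial G(y)$.

\begin{assumption}\label{ass:dispatch}
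Problem \eqref{eq:dispatch} has a solution $x^*$ of finite cost, $z^*$
is a KKT pair of the dual problem, and $G(y^*)=-f(x^*)$.
\end{assumption}

Ref.~\cite{qiu} works with the same objects and invokes Slater's
condition only to obtain this duality. Indeed, suppose that $x^*$ exists
and that some feasible point lies in the relative interior of
$X\cap\operatorname{dom}f$. Then $x^*$ minimizes
$f(x)+\langle\delta^*,\sum_i(x_i-d_i)\rangle$ over $X$ for some
$\delta^*$ \cite[Theorem~28.2]{rockafellar}, and one may take
$z^*=(1_n\otimes\delta^*,d-x^*)$.

\subsection{Algorithm Development}
Let $\lambda_0\in\mathcal{R}$ and
$J_k(x)=y_k+\frac1\eta(x-d+\lambda_k-\rho Wy_k)$. The dispatch method of
\cite{qiu} is
\begin{subequations}\label{eq:alg2}
\begin{align}
x_{k+1}&=\argmin_{x\in X}
 \Big\{f(x)+\frac\eta2\|J_k(x)\|^2\Big\},\label{eq:x}\\
y_{k+1}&=J_k(x_{k+1}),\quad
\lambda_{k+1}=\lambda_k-\rho Wy_{k+1}.\label{eq:y2}
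\end{align}
\end{subequations}
By \eqref{eq:y2}, the vector \eqref{eq:s} is $s_k=d-x_k$. The
first-order condition of \eqref{eq:x} is
$-y_k\in\partial(f+\mathbf{1}_X)(x_k)$, so $x_k$ attains the supremum
\eqref{eq:dual} at $y_k$. Therefore
\begin{equation}\label{eq:fenchel}
s_k\in\partial G(y_k),\qquad f(x_k)+G(y_k)=\langle s_k,y_k\rangle .
\end{equation}
In particular, $(y_k,\lambda_k)$ is a trajectory, and
Section~\ref{sec:consensus} applies to it.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:dispatch}
Let Assumption~\ref{ass:dispatch} hold and let $\eta I-\rho W\succeq0$.
For $k\ge1$, the iterates \eqref{eq:alg2} satisfy
\begin{gather}
-\frac{\|y^*\|_\Omega D}{\sqrt{k}}\le f(x_k)-f(x^*)
\le\frac{\frac12D^2+\|y^*\|_\Omega D}{\sqrt{k}},\label{eq:cost}\\
\Big\|\sum_{i=1}^n(x_{i,k}-d_i)\Big\|
\le\frac{\sqrt{n\eta}\,D}{\sqrt{k}} .\label{eq:mismatch}
\end{gather}
\end{theorem}

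\begin{proof}
By \eqref{eq:fenchel}, $G(y^*)=-f(x^*)$ and
$\langle\lambda^*,y^*\rangle=0$, the number
$f(x_k)-f(x^*)-\langle s_k,y^*\rangle$ and the middle term of
\eqref{eq:gap} add up to $\gamma_k$. Hence
\[
0\le f(x_k)-f(x^*)-\langle s_k,y^*\rangle\le\gamma_k
\le\frac{D^2}{2\sqrt{k}} .
\]
Every consensus vector $u$ is orthogonal to $\lambda_k$, so
\eqref{eq:traj} and Lemma~\ref{lem:main} give
\[
|\langle s_k,u\rangle|=|\langle\Delta y_k,u\rangle_\Omega|
\le\|u\|_\Omega D/\sqrt{k}.
\]
The choice $u=y^*$ proves \eqref{eq:cost}. For \eqref{eq:mismatch},
choose $u=1_n\otimes r$ with $r=\sum_i(x_{i,k}-d_i)$. Then
$\langle s_k,u\rangle=-\|r\|^2$ and $\|u\|_\Omega=\sqrt{n\eta}\,\|r\|$.
\end{proof}

Inequality \eqref{eq:cost} implies \cite[Theorem~2]{qiu}. Inequality
\eqref{eq:mismatch} gives \cite[Theorem~3]{qiu} with the factor
$\sqrt{n\eta}$ restored.

\section{Examples}\label{sec:examples}
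Two instances that can be solved in closed form let us test the
constants. The first adapts the planar rotation used in \cite{gu} for
the proximal point method.

\begin{example}\label{ex:consensus}
Let $n=2$, $p=1$, $w=(1,-1)^{\rm T}/\sqrt2$ and $W=ww^{\rm T}$. Take
$\mathcal{Y}=\mathbb{R}^2$ and $G(y)=c\langle w,y\rangle$ with $c=\pm1$.
Then $z^*=(0,cw)$ is a KKT pair, $\|\nabla G(y^*)\|=1$, and
$\kappa=1/\sqrt\rho$. Fix an integer $N\ge2$ and let $\eta=(N+1)\rho$,
so that $\Omega\succ0$ and $\Omega w=N\rho w$. Define real numbers
$a_k,b_k$ and the points $z_k$ by
\begin{gather*}
a_k+\mathrm{i}b_k=(1+\mathrm{i}/\sqrt{N})^{N-k},\\
y_k=a_kw,\qquad\lambda_k=(c+\rho\sqrt{N}\,b_k)w .
\end{gather*}
Since $\Delta a_k=-b_k/\sqrt{N}$ and $\Delta b_k=a_k/\sqrt{N}$, this
sequence satisfies \eqref{eq:traj} with $s_k=cw$. It is therefore
generated by \eqref{eq:alg}. Moreover,
\begin{gather*}
\|y_N\|_W=1,\qquad G(y_N)-G(y^*)=c,\\
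D^2=\rho N(1+1/N)^N .
\end{gather*}
Let $\rho\downarrow0$ with $N$ fixed. The errors stay the same while
$D\to0$, so the three bounds printed in \cite[Theorem~1]{qiu} tend to
zero. The upper objective bound fails for $c=1$, the lower one fails for
$c=-1$, and the consensus bound fails for both. By contrast, at $k=N$
the three bounds of Theorem~\ref{thm:consensus} tend in absolute value
to $(1+1/N)^{N/2}<\sqrt{e}$. None of them can therefore be divided by
$\sqrt{e}$.
\end{example}

\begin{example}\label{ex:dispatch}
On any connected graph, let $p=1$, $X=\mathbb{R}^n$, $d=0$ and
$f(x)=\|x\|^2/(2\eta)$, so that $z^*=0$. Started from $y_0=1_n$ and
$\lambda_0=0$, iteration \eqref{eq:alg2} gives $y_k=2^{-k}1_n$,
$x_k=-\eta y_k$ and $\lambda_k=0$. Here $D=\sqrt{n\eta}$, and the demand
mismatch equals $2^{-k}\sqrt{n\eta}\,D$. Since $n\eta$ can be
arbitrarily large, the factor $\sqrt{n\eta}$ cannot be dropped from
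\eqref{eq:mismatch}.
\end{example}

\section{Conclusion}\label{sec:conclusion}
The non-ergodic $O(1/\sqrt{k})$ rates of the linearized method of
multipliers rest on the identity \eqref{eq:identity} for the difference
of two trajectories. That identity makes one potential nonincreasing,
and the potential bounds the objective and feasibility errors of both
consensus optimization and economic dispatch. The proof uses only
subgradient inequalities and the Cauchy--Schwarz inequality, and it
supplies the correct scaling of the constants.

\end{document}
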